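# Stabilization by Diagonal Scaling: A Two-Chain Formulation and ∃ℝ-Completeness of the Fisher–Fuller Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that follow the gradients of their own rewards may converge under one choice of step sizes and diverge under another. Whether a good choice exists is a question that goes back to Fisher and Fuller (1958): given a real matrix $A$, is there a diagonal $D$ such that every eigenvalue of $DA$ has positive real part? This paper determines the complexity of that question. It is complete for the existential theory of the reals, $\exists\mathbb R$, whether or not $D$ must be positive. Moreover, it is $\exists\mathbb R$-hard to distinguish matrices for which the spectral radius of $I-DA$ can be made arbitrarily small from those for which it is always at least one. We also construct stabilizable matrices for which every stabilizer has a step-size ratio doubly exponential in the dimension, and give a nearly matching upper bound. The question is also motivated by reward-scaling attacks on meta reinforcement learning, where a scalar applied to the feedback acts as a step size. We arrange the agents in two chains and use fast and slow agents to rescale an entire system of inequalities at once.

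## 1 Introduction

Near an equilibrium, simultaneous gradient learning by $N$ agents with scalar parameters takes the form $\theta_{t+1}=(I-DA)\theta_t$. The matrix $A$ is fixed by the game, and the diagonal matrix $D$ holds the step sizes. Fisher and Fuller [9] studied when some $D$ makes this iteration converge. They showed that a nested sequence of nonzero principal minors suffices. Their condition is not necessary, and no efficient test for the general case has been found. The same question arises in decentralized control and in the coexistence of species.

Our starting point is the work of Li, Lei and Zhu [16] on attacks against meta reinforcement learning. They observe that multiplying a learner's rewards by a scalar $\delta$ multiplies its gradient step by $\delta$. They treat this scalar, which may be negative, as a decision variable. They also use separated step sizes to decide which player leads, and propose retuning the step size as a defense. With one such scalar for each of many agents, the search for a convergent tuning is the Fisher–Fuller problem, which they do not consider.

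Our construction uses chains of agents. When one agent's output is another's feedback, their scalars multiply. A fast agent followed later by a slow one therefore applies a common large factor to everything between them.

**Contributions** This paper proves three results. 1) Stabilizability by a diagonal matrix is $\exists\mathbb R$-complete, for positive and for arbitrary real multipliers. Hardness holds with the widest possible gap, $0$ versus $1$, in the best convergence factor (Theorem 1). 2) A doubly exponential separation of timescales is sometimes necessary for stabilization, and a doubly exponential one always suffices when stabilization is possible (Theorem 2). 3) Finding a leader–follower ordering that satisfies the classical positive-minor condition is NP-complete (Proposition 1).

To our knowledge, even NP-hardness of the Fisher–Fuller problem had not been established.

## 2 Related Works

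We place the results along four distinctions, and then credit the tools that we borrow.

**Sufficient and Necessary Conditions** The classical sufficient conditions are due to Fisher and Fuller [9] and Ballantine [3]; see the survey [13]. Locatelli and Schiavoni [18] characterize the stronger property that nested principal submatrices are stabilized along with the matrix. Friedland [10] shows that a complex diagonal multiplier can assign any spectrum when all principal minors are nonzero. Our result implies that, unless $\mathrm{NP}=\exists\mathbb R$, no criterion with short, efficiently checkable certificates is both necessary and sufficient for real multipliers.

**Some Scaling and Every Scaling** D-stability [2, 14] asks whether $DA$ is stable for *every* positive diagonal $D$. Refuting it requires one bad eigenvalue. We ask for *some* $D$, which must control all $N$ eigenvalues at once.

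**Two and Many Timescales** For two players with one step size each, stability of the continuous-time dynamics depends on a single ratio. This dependence is studied in [7, 8, 15]. For example, a ratio linear in the condition number suffices near a strict local minimax point [15]. Theorem 2 shows how much larger the ratio can be with many agents.

**Output Feedback and Diagonal Scaling** The closest hardness results concern stabilization of $A+BKC$. Blondel and Tsitsiklis [6] proved NP-hardness under side constraints on $K$, including decentralized variants. NP-hardness without such constraints was recently proved in [1, 4, 19]; see also [17] on the complexity classification of that problem. In that setting a reduction may choose the drift $A$ and may use fewer gains than states. The Fisher–Fuller problem has no drift, and every added state brings its own unrestricted gain. We know of no way to transfer those results to it.

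**Borrowed Tools** We reduce from the realizability problem of Mnëv and Shor [22, 23]. Writing a sum over paths as a determinant is standard [24]. Repeated squaring as a source of doubly exponential bounds appears in [11], and shrinking an instance into a small neighborhood is used in [21]. From [16] we take the scaling viewpoint, but no theorem.

## 3 Preliminaries

Let $A=(a_{ij})\in\mathbb Q^{N\times N}$. Agent $i$ controls $\theta_i\in\mathbb R$ and has reward $-\frac12a_{ii}\theta_i^2-\theta_i\sum_{j\ne i}a_{ij}\theta_j$. Suppose it uses step size $\eta_i$ and its reward is multiplied by $\delta_i$. Gradient play is then

$$\theta_{t+1}=(I-DA)\theta_t,\qquad D=\operatorname{diag}(d),\quad d_i=\delta_i\eta_i .$$

We call $d_i$ the step size of agent $i$, whatever its sign. A matrix is *stable* if all its eigenvalues have positive real part, and $D$ *stabilizes* $A$ if $DA$ is stable.

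Let $\rho$ denote the spectral radius. If $\rho(I-DA)<1$, then $D$ stabilizes $A$. Conversely, if $D$ stabilizes $A$, then $\rho(I-hDA)<1$ for small $h>0$.

Write $A_S$ for a principal submatrix, and put

$$\det(I+tDA)=\sum_{k=0}^N c_k(d)\,t^k,\qquad c_k(d)=\sum_{|S|=k}\det A_S\prod_{i\in S}d_i .$$

If $DA$ is stable, this polynomial is a product of factors $1+\lambda t$ and $1+2\operatorname{Re}(\lambda)t+|\lambda|^2t^2$ with positive coefficients. Hence

$$DA\text{ stable}\ \Longrightarrow\ c_k(d)>0\text{ for all }k.\tag{1}$$

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. We write $\mathbf 1$ for the all-ones vector. Besides the Lyapunov and Routh–Hurwitz criteria, we use three published results.

**Fact 1** ([3, 9]). If all leading principal minors of $A$ are positive, then some positive diagonal $D$ stabilizes $A$.

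**Fact 2** ([22, 23]; see [20]). The following problem, *simple order type realizability*, is $\exists\mathbb R$-complete. Given signs $\chi_{ijk}\in\{\pm1\}$ for $1\le i<j<k\le n$, decide whether there are points $(X_i,Y_i)\in\mathbb R^2$ with

$$\chi_{ijk}\big[(X_j-X_i)(Y_k-Y_i)-(X_k-X_i)(Y_j-Y_i)\big]>0\quad\text{for all }i<j<k.\tag{2}$$

**Fact 3** ([5, 12]). Let a nonempty subset of $\mathbb R^k$ be defined by $s$ polynomial equations and inequalities of degree at most $\Delta\ge2$, with integer coefficients of at most $L$ bits. Then it contains a point of norm at most $2^{L(s\Delta)^{O(k)}}$.

## 4 Scaling Models

We consider three decision problems with input $A$.

**Hierarchical Scaling (HS)** Can the agents be ordered so that all leading principal minors are positive? The stabilizer in Fact 1 then makes each agent much slower than those before it. This is the many-agent form of a slow leader with a fast follower.

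**Positive Scaling (PS)** Does some positive diagonal $D$ stabilize $A$?

**Signed Scaling (SS)** Does some real diagonal $D$ stabilize $A$? This is the setting of [9], and it permits the reward flipping of [16].

Each property implies the next. Already the first is hard.

**Proposition 1.** *HS is NP-complete and PS is NP-hard, even when all numerators and denominators in $A$ are bounded by a polynomial in $N$.*

**From Hierarchies to Two Chains** The proof of Proposition 1 does not extend to SS, and its certificates are combinatorial. To encode real algebra, the same unknown must be usable in many coefficients $c_k$ without creating unwanted terms. This becomes possible if the unknowns are the *accumulated* scalings along a chain of agents.

Let $N=2p$ and $d=(u_1,\dots,u_p,v_1,\dots,v_p)$. Put

$$U_i=u_1\cdots u_i,\qquad V_j=v_1\cdots v_j,\qquad U_0=V_0=1.$$

**Proposition 2.** *Given rationals $(w_{ij})_{0\le i,j\le p}$ with $w_{00}=1$, one can compute in polynomial time a matrix $A\in\mathbb Q^{2p\times2p}$ such that, for every $d\in\mathbb R^{2p}$,*

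$$\det(I+tDA)=\sum_{i,j=0}^p w_{ij}\,U_iV_j\,t^{i+j}.\tag{3}$$

Thus each $c_k$, $k\ge1$, can be any linear combination of the products $U_iV_j$ with $i+j=k$. Both propositions are proved in Appendix A.1.

## 5 Stabilization under Timescale Separation

By (1) and (3), stability can be made to imply a system of strict inequalities. The converse is the difficulty. Positive coefficients do not imply stability, and a solution of a hard system may satisfy its inequalities with tiny and very unequal margins.

**Uniform Rescaling** We first rewrite the system so that, if it is solvable, all margins can be made asymptotically equal to one small number $\tau$. We then place its inequalities on a segment of the first chain. The segment begins with an agent of step size $1/\tau$ and is followed by one of step size $\tau$. This pair multiplies every margin by $1/\tau$ and leaves the rest of the chain unchanged. As a result, the polynomial (3) approaches $(1+t)^N$.

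**Sign Flipping** A second fast–slow pair lets us check that all products $U_i$ on the segment have the same sign. That common sign could still be negative, which would reverse every inequality. We exclude this by including an inequality whose reversal has no solution.

**Theorem 1.** *There is a polynomial-time map from instances of simple order type realizability to rational matrices $A$ with the following properties.*

1. *If the instance is realizable, then for every $\epsilon>0$ some positive diagonal $D$ satisfies $\rho(I-DA)<\epsilon$. All but four of its diagonal entries can be taken within $\epsilon$ of $1$.*
2. *Otherwise no real diagonal $D$ stabilizes $A$. In particular, $\rho(I-DA)\ge1$ for all such $D$.*

**Corollary 1.** *The following problems are $\exists\mathbb R$-complete.*

1. *PS and SS.*
2. *For any fixed rational $r\in(0,1]$, deciding whether $\rho(I-DA)<r$ for some diagonal $D$, either positive or unrestricted.*
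3. *Deciding whether there are growth rates $b\in\mathbb R^N$ for which the Lotka–Volterra system $\dot x_i=x_i(b_i-(Ax)_i)$ has a positive equilibrium with asymptotically stable linearization.*

**Size of the Separation** For a stabilizer $D$, let $R(D)=\max_i|d_i|/\min_i|d_i|$. The next theorem shows that extreme ratios cannot be avoided.

**Theorem 2.** *For all large $n$ there is a rational matrix $A_n$ of order $O(n)$, with entries of $O(n)$ bits, that has a positive stabilizer and satisfies the following.*

1. *Every real diagonal stabilizer has $R(D)\ge2^{2^{n/2}}$.*
2. *There is one fixed agent such that multiplying its reward by $\delta=1-2^{-2^n}$ makes every stabilizer fail.*

*Conversely, if an $N\times N$ matrix with $L$-bit rational entries has a positive (respectively, real) diagonal stabilizer, then it has one with $R(D)\le2^{L\,2^{O(N\log N)}}$.*

For entries of $O(N)$ bits, the worst-case value of $\log\log R$ therefore lies between $\Omega(N)$ and $O(N\log N)$. The proofs are in Appendices A.2 and A.3.

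## 6 A Numerical Example

The following instance of Proposition 2 can be checked by hand. Take $p=2$, with nonzero weights $w_{00}=w_{22}=1$, $w_{10}=w_{21}=4$ and $w_{02}=6$. The construction gives

$$A=\begin{pmatrix}4&-1&0&24\\0&0&-4&-1\\1&0&0&6\\0&0&-1&0\end{pmatrix},$$

$$\det(I+tDA)=1+4u_1t+6v_1v_2t^2+4u_1u_2v_1t^3+u_1u_2v_1v_2t^4 .$$

The only nonzero principal minors of orders one and two are indexed by $\{1\}$ and $\{3,4\}$. These sets are not nested, so no ordering meets the Fisher–Fuller condition. Nevertheless, $D=I$ gives $(1+t)^4$. Hence $I-A$ is nilpotent, and gradient play reaches the equilibrium in at most four steps.

## 7 Discussion

Deciding whether rescaling can stabilize gradient play is as hard as deciding whether an arbitrary polynomial system has a real solution. When stabilization is possible, the step sizes may need exponentially many bits as rational numbers.

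These are worst-case statements. The matrices in Theorem 1 are highly structured, and a small spectral radius does not limit transient growth. The reduction uses general-sum games, so the complexity for two-player zero-sum games with coordinatewise step sizes is not settled here. Neither is the factor $\log N$ between the bounds in Theorem 2. For security, Theorem 2 shows that the existence of convergent step sizes guarantees no useful tolerance to reward scaling. A natural next problem is the Stackelberg game in which a designer chooses $D$ and an attacker then rescales rewards within a given budget.

## Appendix A: Proofs

### A.1 Proofs in Section 4

**Proof of Proposition 1.** An ordering is a certificate for HS, so HS is in NP. We reduce from the problem of finding an independent set of size $k$, where $2\le k\le n$, in a graph with $n\times n$ adjacency matrix $F$. Put

$$\epsilon=\frac1{4n^2},\qquad B=I-\epsilon F,\qquad \kappa=k+\epsilon,\qquad a=\frac12-k,$$

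$$A=\begin{pmatrix}B-\mathbf 1\mathbf 1^{\mathsf T}/\kappa&\mathbf 1\\-(1+a/\kappa)\mathbf 1^{\mathsf T}&a\end{pmatrix}.$$

Call the last index $*$. For a vertex set $S$, diagonal dominance gives $\det B_S>0$. Let $m(S)=\mathbf 1^{\mathsf T}B_S^{-1}\mathbf 1$. The Neumann series for $B_S^{-1}$ has nonnegative terms, so

$$|S|\le m(S)\le\frac{|S|}{1-\epsilon n}\le|S|+\frac13 .$$

Moreover, $m(S)=|S|$ if $S$ is independent, and $m(S)\ge|S|+2\epsilon$ otherwise. The rank-one update and bordering formulas give

$$\det A_S=\Big(1-\frac{m(S)}\kappa\Big)\det B_S,\qquad \det A_{S\cup\{*\}}=\Big(m(S)-k+\frac12\Big)\det B_S .$$

If there is no independent set of size $k$, every principal minor of order $k$ is negative. Then HS fails, and PS fails by (1).

If there is one, list its vertices first, then $*$, then the remaining vertices. All leading principal minors are positive. Thus HS holds, and PS holds by Fact 1. ∎

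**Proof of Proposition 2.** Name the agents $\ell_1,\dots,\ell_p,r_1,\dots,r_p$, with step sizes $u_i$ and $v_j$. Define a matrix $E$ and vectors $b,b'$ by

$$E[\ell_i,\ell_{i+1}]=1,\qquad E[r_{j+1},r_j]=1,\qquad E[\ell_i,r_j]=w_{ij},$$

$$b[\ell_1]=1,\qquad b[r_j]=w_{0j},\qquad b'[r_1]=1,\qquad b'[\ell_i]=w_{i0},$$

with all other entries zero. Set $A=b'b^{\mathsf T}-E$.

The digraph of $E$ is acyclic, so $DE$ is nilpotent and $\det(I-tDE)=1$. The matrix determinant lemma gives

$$\det(I+tDA)=1+\sum_{k\ge0}t^{k+1}\,b^{\mathsf T}(DE)^kDb'.$$

The term of index $k$ is a sum over directed paths with $k+1$ vertices. Each path contributes the product of its entry weight in $b$, its edge weights, its step sizes and its exit weight in $b'$.

The only paths that can contribute are $\ell_1,\dots,\ell_i,r_j,\dots,r_1$, where $0\le i,j\le p$ and $(i,j)\ne(0,0)$. Such a path contributes $w_{ij}U_iV_jt^{i+j}$. ∎

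### A.2 Proofs for Theorem 1

Call $q=(q_1,\dots,q_m)$ a *balanced system* if each $q_k$ is a nonzero rational quadratic form in $y=(y_1,\dots,y_n)$ with $q_k(\mathbf 1)=0$. Its solution set is

$$\mathcal S(q)=\{y\in\mathbb R^n_{>0}:\ q_k(y)>0\text{ for all }k\}.$$

Its *length* is $n$ plus the total number of monomials.

A *block system* has $K$ left blocks and at most $K$ right blocks. Each block is an ordered pair of variables of its own. A *constraint* between a left block $(x,x')$ and a right block $(z,z')$ is a rational polynomial of one of two forms:

$$h=\alpha x+\gamma z\quad(\text{order }1),\qquad h=\alpha xx'+\beta xz+\gamma zz'\quad(\text{order }2).$$

We require that:

- each pair of blocks carries at most one constraint of each order;
- each right block occurs in at most three constraints;
- the absolute values of the coefficients of each constraint sum to at most $4$.

The first lemma equalizes the margins and rules out sign flipping.

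**Lemma A1.** *From a balanced system $q$ one can compute in polynomial time a block system, with $K$ linear in the length of $q$, whose variables include $y$ and which has the following properties.*

*(a) Let $\sigma\in\{\pm1\}$. If a positive assignment has $\sigma h>0$ for every constraint $h$, then $y\in\mathcal S(q)$.*

*(b) If $\mathbf 1$ is in the closure of $\mathcal S(q)$, then there are positive assignments $\xi_\nu\to\mathbf 1$ and positive numbers $\tau_\nu\to0$ such that $h(\xi_\nu)/\tau_\nu\to1$ for every constraint $h$.*

**Proof.** *Step 1: gates.* A *gate* is an expression

$$g=\alpha\frac{a_1}{a_2}+\beta+\gamma\frac{a_3}{a_4},\qquad\alpha\gamma\ne0,$$

in positive variables, which need not be distinct. We start with the variables $y$ and one more variable $e$. Each gate introduces one new variable $s$ and otherwise uses earlier variables.

A *lower product gate* and a *lower average gate* are, respectively,

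$$\frac{y_i}{e}-\frac{s}{y_j},\qquad\qquad \lambda\frac as-1+(1-\lambda)\frac{a'}s\quad(0<\lambda<1).$$

They are positive exactly when $s<y_iy_j/e$ and $s<\lambda a+(1-\lambda)a'$, respectively. The corresponding *upper* gates are their negatives.

Since $q_k(\mathbf 1)=0$, the form $q_k$ is a positive multiple of $P_k-Q_k$, where $P_k$ and $Q_k$ are convex combinations of monomials $y_iy_j$. Build $P_k/e$ from lower product gates and successive lower average gates, and call the last variable $\underline s_k$. Build $Q_k/e$ from upper gates, and call the last variable $\overline s_k$. If all these gates are positive, then

$$\underline s_k<P_k(y)/e,\qquad \overline s_k>Q_k(y)/e.\tag{A1}$$

If they all vanish, (A1) holds with equalities.

Finally, add a *test gate* for each $k$ and a single *sign gate*, each with its own new variable $s$:

$$2-\frac{\overline s_k}{s}-\frac{s}{\underline s_k},\qquad\qquad \frac se-2+\frac es .$$

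*Step 2: blocks.* Make each variable of Step 1 the first entry of its own left block. For each gate $g$, create a left block $(x,x')$, a right block $(z,z')$, and two further right blocks with first entries $\omega$ and $\omega'$. Define

$$\hat g=\alpha\frac{x'}z+\beta+\gamma\frac{z'}x .$$

With $\bar\alpha=\operatorname{sign}\alpha$ and $\bar\gamma=\operatorname{sign}\gamma$, define six *links*:

$$\bar\alpha(a_1-\omega),\quad \bar\alpha(\omega-x'),\quad \bar\alpha(z-a_2),\quad \bar\gamma(a_3-z'),\quad \bar\gamma(x-\omega'),\quad \bar\gamma(\omega'-a_4).$$

The gate contributes seven constraints. One is $xz\hat g$. The others are the six links, with the second multiplied by $x$ and the fourth by $z$.

The constraint $xz\hat g$ and the two multiplied links have order 2, and the rest have order 1. Only the third and fourth links can join the same pair of blocks, and their orders differ. The block $(z,z')$ occurs in three constraints, and the blocks of $\omega$ and $\omega'$ occur in two each. After adding unused left blocks if necessary, we have a block system of the stated size.

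*Step 3: proof of (a).* The first three links give $\sigma\bar\alpha(a_1-x')>0$ and $\sigma\bar\alpha(z-a_2)>0$. All variables are positive, so

$$\sigma\alpha\Big(\frac{a_1}{a_2}-\frac{x'}z\Big)>0 .$$

The last three links similarly give $\sigma\gamma(a_3/a_4-z'/x)>0$. Hence $\sigma g>\sigma\hat g>0$ for every gate.

The sign gate equals $(s-e)^2/(se)\ge0$, so $\sigma=1$. All gates are therefore positive. The $k$-th test gate gives

$$2>\frac{\overline s_k}{s}+\frac{s}{\underline s_k}\ge2\sqrt{\overline s_k/\underline s_k}.$$

Thus $\overline s_k<\underline s_k$, and (A1) yields $q_k(y)>0$.

*Step 4: proof of (b).* Fix $y\in\mathcal S(q)$. Set $e$ and all unused block entries to $1$.

We first choose *exact values* at which every gate vanishes. For product and average gates these are determined successively, and they give $\underline s_k=P_k(y)>Q_k(y)=\overline s_k$. For the $k$-th test gate take

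$$s=\underline s_k+\sqrt{\underline s_k^{\,2}-\underline s_k\overline s_k}\,.$$

For the sign gate take $s=1$. All exact values are positive and tend to $1$ as $y\to\mathbf 1$.

At these values, every gate other than the sign gate has nonzero derivative in its new variable. This is immediate for products and averages. For a test gate the derivative is $\overline s_k/s^2-1/\underline s_k$, which is negative because $s>\underline s_k>\overline s_k$.

Now make every link equal to a parameter $\tau$, by setting

$$\omega=a_1-\bar\alpha\tau,\qquad x'=a_1-2\bar\alpha\tau,\qquad z=a_2+\bar\alpha\tau,$$

$$z'=a_3-\bar\gamma\tau,\qquad \omega'=a_4+\bar\gamma\tau,\qquad x=a_4+2\bar\gamma\tau .$$

Each $\hat g$ becomes a smooth function of $\tau$ and the Step 1 variables, near $\tau=0$ and the exact values. It equals $g$ at $\tau=0$. We solve the equations $\hat g=\tau$ for the new variables.

Leave out the sign gate for the moment. The Jacobian of the other equations in their new variables is triangular with nonzero diagonal. The implicit function theorem gives solutions for small $\tau>0$, and they tend to the exact values as $\tau\to0$.

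The variable of the sign gate occurs in no other gate. Its equation is

$$\frac{s-2\tau}{1+\tau}-2+\frac{1-\tau}{s+2\tau}=\tau .$$

At $s=1$ the left side is negative for small $\tau>0$. At any fixed $s>1$ it tends to a positive limit as $\tau\to0$. The intermediate value theorem gives solutions $s\to1$.

For all small $\tau>0$ we therefore have a positive assignment at which each constraint equals $\tau$ times one of $1$, $x$, $z$, $xz$. Choose $y_\nu\in\mathcal S(q)$ tending to $\mathbf 1$, and then choose each $\tau_\nu$ small enough. The assignments tend to $\mathbf 1$, which proves (b). ∎

The second lemma places a block system on the two chains.

**Lemma A2.** *From a block system one can compute in polynomial time a rational matrix $A$ of order $N=84K+8$, and identify the block variables with distinct step sizes, so that the following hold.*

*(a) If $d\in\mathbb R^N$ has $c_k(d)>0$ for all $k$, then all block variables are positive and all constraints have the same strict sign.*

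*(b) Given sequences as in Lemma A1(b), there are positive $D_\nu$ with $\rho(I-D_\nu A)\to0$. All but four of their diagonal entries tend to $1$.*

*(c) We have $c_1(d)=Nu_1$, $\det A=1$ and $\|A\|\le2^{O(N)}$. The absolute values of the coefficients of each $c_k$ sum to at most $2^{N+2}$.*

**Proof.** *Placement.* Let $p=42K+4$. Identify left block $l\in\{1,\dots,K\}$ with $(u_{3l},u_{3l+1})$, and put $i_l=3l-1$. For each right block $r$, let

$$O_r=\{0,1,2\}\cup\{i_l+o:\ \text{there is a constraint of order }o\text{ between }l\text{ and }r\}.$$

The numbers $i_l+o$ lie in $[3,3K+1]$ and are distinct for distinct $(l,o)$. Also $|O_r|\le6$.

Choose integers $j_r\ge3K+3$ successively, each as small as possible, so that the sets $j_r+O_r$ are pairwise disjoint. Each earlier block forbids at most $36$ values. Hence $j_r\le39K+3$ and $j_r+O_r\subseteq[3K+3,p]$. Identify right block $r$ with $(v_{j_r+1},v_{j_r+2})$.

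Assign to a constraint $h$ of order $o$ between $l$ and $r$ the degree $i_l+j_r+o$. These degrees are all distinct. Writing $i=i_l$ and $j=j_r$, we have

$$U_iV_j\,h=\begin{cases}\alpha U_{i+1}V_j+\gamma U_iV_{j+1},&o=1,\\ \alpha U_{i+2}V_j+\beta U_{i+1}V_{j+1}+\gamma U_iV_{j+2},&o=2.\end{cases}$$

For $0\le k\le N=2p$, define

$$f_k=\begin{cases}
U_1,&k=1,\\
U_{k-1}V_1,&3\le k\le3K+2,\\
U_{i_l}V_{j_r}\,h,&k\text{ is the degree of a constraint }h\text{ between }l\text{ and }r,\\
V_k,&\text{for every other }k\le p,\\
U_{p-1}V_2,&k=p+1,\\
U_pV_{k-p},&k\ge p+2.
\end{cases}$$

Each $f_k$ is a linear combination of products $U_iV_j$ with $i+j=k$, and $f_0=1$. Proposition 2 gives a matrix $A$ with

$$c_k(d)=\binom Nk f_k\qquad(0\le k\le N).$$

Part (c) follows from these formulas and from $A=b'b^{\mathsf T}-E$.

*Proof of (a).* For $k\in\{j_r,j_r+1,j_r+2\}$ we have $f_k=V_k$. Thus $V_{j_r}$, $V_{j_r+1}$ and $V_{j_r+2}$ are positive, and so are both variables of right block $r$.

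The second line in the definition of $f_k$ shows that $U_2,\dots,U_{3K+1}$ all have the sign $\sigma$ of $V_1$. Each left block variable is a ratio of two consecutive terms of this list, so it is positive. The third line now gives $\sigma h>0$ for every constraint.

*Proof of (b).* Give the block variables the values $\xi_\nu$. None of $u_2$, $u_{3K+2}$, $v_1$, $v_2$ is a block variable. Set

$$u_2=v_2=1/\tau_\nu,\qquad u_{3K+2}=v_1=\tau_\nu,$$

and set all remaining step sizes to $1$. Then:

- $\tau_\nu U_i\to1$ for $2\le i\le3K+1$, and $U_i\to1$ for all other $i$;
- $V_1=\tau_\nu$, and $V_j\to1$ for $j\ne1$.

For a constraint degree,

$$f_k=(\tau_\nu U_{i_l})\,V_{j_r}\,\frac{h(\xi_\nu)}{\tau_\nu}\to1 .$$

Every other line in the definition also gives $f_k\to1$. Hence $\det(I+tD_\nu A)\to(1+t)^N$ coefficientwise, so the characteristic polynomial of $D_\nu A$ tends to $(\lambda-1)^N$. The roots of a monic polynomial depend continuously on its coefficients. Therefore all eigenvalues of $D_\nu A$ tend to $1$. ∎

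Combining the two lemmas gives the general statement.

**Theorem A1 (Full version of Theorem 1).** *From a balanced system $q$ one can compute in polynomial time a rational matrix $A$, of order linear in the length of $q$, and a subvector $y$ of $d$, with the following properties.*

1. *If $d$ is real and $c_k(d)>0$ for all $k$, then $y\in\mathcal S(q)$.*
2. *If $\mathbf 1$ is in the closure of $\mathcal S(q)$, then there are positive $D_\nu$ with $\rho(I-D_\nu A)\to0$, and all but four of their diagonal entries tend to $1$.*

**Proof of Theorem 1.** The left sides of (2) are nonzero quadratic forms in $y=(X,Y)$ that vanish at $\mathbf 1$. They form a balanced system $q$, to which we apply Theorem A1.

If $y$ realizes the order type, then $q_k(\mathbf 1+\epsilon y)=\epsilon^2q_k(y)>0$. For small $\epsilon>0$ the point $\mathbf 1+\epsilon y$ is positive. Thus $\mathbf 1$ lies in the closure of $\mathcal S(q)$, and part 1 follows.

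If the order type is not realizable, then $\mathcal S(q)$ is empty. Every real $d$ then has some $c_k(d)\le0$, and part 2 follows from (1). ∎

**Proof of Corollary 1.** Hardness in items 1 and 2 follows from Theorem 1 and Fact 2.

For membership, Lyapunov's criterion says that $M$ is stable exactly when there is a real matrix $Z$ such that $X=ZZ^{\mathsf T}$ satisfies $M^{\mathsf T}X+XM=I$. Likewise, $\rho(M)<r$ exactly when some such $X$ satisfies $r^2X-M^{\mathsf T}XM=I$. Taking $M=DA$ or $M=I-DA$ gives an existential formula of polynomial size.

For item 3, every $x>0$ is an equilibrium for the growth rates $b=Ax$. The Jacobian at a positive equilibrium $x$ is $-\operatorname{diag}(x)A$. The problem is therefore PS. ∎

### A.3 Proof of Theorem 2

*The matrices.* Use variables $y_0,\dots,y_n$, and write $\zeta_i=(y_i-y_0)/y_0$. Consider

$$\zeta_1-4\zeta_1^2>0,\qquad \zeta_i>0\ \ (1\le i\le n),\qquad \zeta_i^2-\zeta_{i+1}>0\ \ (1\le i<n).$$

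Multiplying by $y_0^2$ gives a balanced system $q$ of length $O(n)$, with coefficients from a fixed finite set. The choice $y_0=1$, $\zeta_1=\epsilon$, $\zeta_{i+1}=\zeta_i^2/2$ gives solutions tending to $\mathbf 1$ as $\epsilon\to0$. Every solution has $\zeta_1<1/4$, and hence

$$1<y_n/y_0<1+2^{-2^n}.\tag{A2}$$

Let $A=A_n$ be the matrix from Theorem A1. It has even order $N=O(n)$, entries of $O(n)$ bits, and a positive stabilizer.

*The attack.* Let $D$ be any real diagonal stabilizer, normalized so that $\max_i|d_i|=1$. By (1) and Theorem A1, its subvector $y$ satisfies (A2).

Obtain $d'$ by multiplying the entry $y_n$ by $\delta=1-2^{-2^n}$. By (A2), $\delta y_n/y_0<1$, so the new subvector is not in $\mathcal S(q)$. Theorem A1 gives

$$c_k(d')\le0\quad\text{for some }k.\tag{A3}$$

With (1), this proves item 2.

*The ratio.* Put $R=R(D)$, $B=\max(1,\|A\|)$ and $\mu=(RB)^{-N}$. The eigenvalues of $DA$ have modulus at most $B$. Since $\det A=1$, their product has modulus at least $R^{-N}$. Each therefore has modulus at least $\mu$.

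We claim that $c_k(d)\ge\mu^k$ for every $k$. Factor $\det(I+tDA)$ into linear and quadratic factors with positive coefficients, as in Section 3. Any single term in the expansion of $c_k$ is a lower bound for it.

- Suppose $k$ is even or there is a linear factor. Then some set of factors has total degree $k$, and the product of their leading coefficients is at least $\mu^k$.
- Otherwise $k$ is odd and all $N/2$ factors are quadratic. Their middle coefficients sum to $c_1=Nu_1\ge N/R$, so one of them is at least $1/R\ge\mu$. Multiply it by the leading coefficients of $(k-1)/2$ other factors.

This proves the claim. In particular, $c_k(d)\ge(RB)^{-N^2}$ for all $k$.

Each $c_k$ is affine in each step size, and all $|d_i|\le1$. Lemma A2(c) gives $|c_k(d)-c_k(d')|\le2^{N+2-2^n}$. Together with (A3), this yields $(RB)^{-N^2}\le2^{N+2-2^n}$, that is,

$$\log_2R\ \ge\ \frac{2^n-N-2}{N^2}-\log_2B .$$

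Both $N$ and $\log_2B$ are $O(n)$, so the right side exceeds $2^{n/2}$ for large $n$. This proves item 1.

*The upper bound.* Clear the denominators of $A$ by a positive scalar, which does not change its stabilizers. By the Routh–Hurwitz criterion, $DA$ is stable exactly when the $N$ Hurwitz determinants of $\det(sI+DA)$ are positive. These are polynomials in $d$ of degree at most $N^2$, with integer coefficients of $LN^{O(1)}$ bits.

A stabilizer has no zero entry, so we may add variables $\tilde d_i$ with $d_i\tilde d_i=1$. In the positive case, also add $d_i>0$. The resulting subset of $\mathbb R^{2N}$ is nonempty. By Fact 3 it contains a point of norm at most $2^{LN^{O(N)}}$. This bounds every $|d_i|$ and every $1/|d_i|$, and hence $R(D)\le2^{L\,2^{O(N\log N)}}$. ∎
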